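# Instance-Optimal Approximate Ranking from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptively chosen pairwise comparisons are needed to find the $k$ best of $n$ items when $h$ mistakes are tolerated. Heckel, Simchowitz, Ramchandran and Wainwright proposed the Hamming-LUCB algorithm for this problem. They observed that it can be arbitrarily far from optimal, and asked how to close the gap. We determine the sample complexity up to logarithmic factors, with the same tolerance $h$ in the upper and lower bounds. The answer is an explicit function of the scores, which measures how much must be gained over random guessing and what that gain costs. A single algorithm attains it on every comparison matrix. The matching lower bound holds on every bounded Bradley–Terry–Luce or Thurstone instance, even for algorithms that know the instance up to relabeling. The error probabilities in the two bounds differ by a factor of four, and we show that some such slack is unavoidable.

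## 1 Introduction

Pairwise comparisons are a common way to select the best proposals in a survey, the best players in a league, or the best models on a leaderboard. Comparisons are costly, and the items near the cutoff are often almost tied. It is therefore natural to choose comparisons adaptively and to accept a few mistakes.

Suppose that item $i$ beats item $j$ with an unknown probability $M_{ij}$, and that items are ranked by their Borda scores
$$\tau_i:=\frac1{n-1}\sum_{j\ne i}M_{ij}.$$
Index the items so that $\tau_1\ge\dots\ge\tau_n$. The task is to return $k$ items, at most $h$ of which lie outside the true top $k$. Write $\Delta_{ij}:=|\tau_i-\tau_j|$, let $\Delta_{ijl}$ be the diameter of $\{\tau_i,\tau_j,\tau_l\}$, and set
$$H_{ij}:=\sum_{l=1}^n\Delta_{ijl}^{-2}.\tag{1}$$
In this notation, the main theorem of Heckel et al. [HSRW18] says that Hamming-LUCB uses $\widetilde O(H_{k-h,k+h+1})$ comparisons. Their lower bounds are related to this quantity only after $h$ is multiplied by three, which can change it by an arbitrarily large factor. They give an instance on which random guessing is far better than Hamming-LUCB, and leave the general case open.

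**Contributions:** We replace $H_{k-h,k+h+1}$ by an explicit complexity $\Gamma_{h,\delta}$, where $\delta$ is the error probability. Up to logarithmic factors it is never larger, and it can be smaller by an arbitrarily large factor. Theorem 1 gives an algorithm that uses $\widetilde O(\Gamma_{h,\delta/2})$ comparisons on every instance, without prior knowledge of the scores. Theorem 2 shows that $\widetilde\Omega(\Gamma_{h,2\delta})$ comparisons are necessary on every smooth parametric instance. Neither result restricts $n$, $k$, $h$ or the spacing of the scores. Both also hold for Bernoulli multi-armed bandits.

**Motivation for informed guessing:** Let $n=2k$, and suppose that the scores take two values, with the top half ahead by $\Delta$. The Hamming-LUCB bound is $n/\Delta^2$ for every $h<k$. A blind guess makes $k/2\pm O(\sqrt k)$ mistakes, so it usually fails when $h=k/2-\sqrt k$. However, it only needs to be improved slightly. Comparing each item $q\ll\Delta^{-2}$ times classifies no item reliably, but removes about $k\Delta\sqrt q$ mistakes. For $\Delta=k^{-1/2}$, our results show that the complexity is $\widetilde\Theta(n)$, whereas the Hamming-LUCB bound is of order $n^2$. An optimal algorithm has to exploit such weak information, and has to certify that it is enough.

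**Related works:** The closest work is [HSRW18]. We take from it the idea of guessing among unresolved items, and the device of making one item a copy of another in a lower bound. Exact active ranking is treated in [HSRW19], and passive approximate ranking in [SW18].

For exact selection, sharper results are known. They include nearly instance-optimal top-$k$ bandit algorithms [CLQ17, SJR17], the resolution of the gap-entropy conjecture for $k=1$ [AKL26, YZZ26], and asymptotically optimal top-$k$ selection from comparisons [GR26]. These concern $h=0$. The theory of multiple correct answers [DK19] covers the bandit version of our problem when the instance is fixed and $\delta\to0$. In that limit, any guess that has a fixed positive chance of failing is useless.

Random subsampling is a known tool for finding several good arms [CK19, RLS19, KJ20]. There, all or nearly all returned arms must be good, so the fluctuations of a guess do not set the complexity. We use subsampling together with successive elimination [EMM06]. Averaging over relabelings and swapping items in lower bounds follow [SJR17, CLQ17, KJ20].

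## 2 Problem formulation and background

### 2.1 The active approximate ranking problem

An instance is a matrix $M$ with $M_{ij}+M_{ji}=1$ and $\tau_k>\tau_{k+1}$. Other ties are allowed. We assume $0\le h<\min(k,n-k)$, since otherwise every answer is correct. An algorithm compares pairs sequentially, observes independent outcomes, and returns a $k$-set $\widehat S$. It is *$(h,\delta)$-accurate* on $M$ if, with probability at least $1-\delta$, it stops and $|\widehat S\setminus[k]|\le h$. The algorithm does not know the ordering of the items.

Our benchmark $\mathrm{OPT}_{h,\delta}(M)$ is the infimum, over algorithms that are $(h,\delta)$-accurate on every relabeling of $M$, of the expected number of comparisons under a uniformly random relabeling. These algorithms may be designed for $M$.

### 2.2 Relation to multi-armed bandits

To *probe* item $i$ is to compare it with a uniformly random opponent. The outcome is Bernoulli with mean $\tau_i$. Our algorithm uses only probes, so it applies to Bernoulli arms with arbitrary means. The proof of the lower bound also applies to such arms, with the Bernoulli likelihood, if the means are bounded away from $0$ and $1$.

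### 2.3 Parametric models

An instance is *smooth parametric* if $M_{ij}=\Phi(w_i-w_j)$ with $\max_{i,j}|w_i-w_j|\le R$. Here $\Phi(-x)=1-\Phi(x)$, and on $[-R,R]$ the function $\Phi$ is twice continuously differentiable, with $0<\Phi<1$ and $\Phi'>0$. The Bradley–Terry–Luce (BTL) and Thurstone models are examples. The identity $(n-1)(\tau_i-\tau_j)=\sum_{l=1}^n[\Phi(w_i-w_l)-\Phi(w_j-w_l)]$ shows that $\Delta_{ij}\asymp|w_i-w_j|$, with constants depending only on $\Phi$ and $R$.

### 2.4 Random guessing

Let $\mathrm{Hyp}(m,v,a)$ be the number of marked objects in a uniform $a$-subset of $m$ objects, of which $v$ are marked. The tail
$$F_s(m,v,a):=\mathbb P[\mathrm{Hyp}(m,v,a)<s]$$
is nondecreasing in $m$ and nonincreasing in $v$. If $X$ is a sum of independent Bernoulli variables with mean $\lambda$, the Chernoff bounds give
$$\mathbb P[X\le\lambda-d]\le e^{-d^2/(2\lambda)},\qquad \mathbb P[X\ge\lambda+\sqrt{2\lambda d}+d]\le e^{-d}\qquad(d\ge0).\tag{2}$$
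They also hold for hypergeometric $X$ [Hoe63].

A *window* is a nonempty set $W\subseteq[n]$. Its *sides* are $W^+:=W\cap[k]$ and $W^-:=W\setminus[k]$. Let $a$ be the smaller and $b$ the larger of their sizes, and put
$$m:=a+b,\qquad s:=a-h,\qquad \mu:=a^2/m,\qquad p(W):=F_s(m,a,a).$$
Suppose that all items outside $W$ are classified correctly and that we guess the smaller side of $W$ uniformly. We need $s$ correct guesses, we expect $\mu$, and we fail with probability $p(W)$.

Call $W$ *$\delta$-hard* if $p(W)>\delta$, and *$\delta$-easy* otherwise. With $L:=\log(e/\delta)$, every $\delta$-hard window satisfies
$$s\ge1,\qquad \mu-s\le\sqrt{2\mu L},\qquad \mu\le4Ls,\qquad b\le24L(b-h).\tag{3}$$
The second bound follows from (2) and implies $\mu\le2s+2L$. For the last bound, either $b\ge2a$ and $b-h\ge b/2$, or $b<2a$ and $b\le6\mu\le24Ls$. If instead $p(W)\le1/2$, Markov's inequality gives
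$$s\le2\mu.\tag{4}$$

## 3 Hamming-Shortlist: Algorithm and analysis

### 3.1 The Hamming-Shortlist algorithm

The algorithm works in independent rounds with doubling budgets. In each round it classifies the items that it can afford to classify. It then forms random shortlists of the remaining items and bounds from below how many desired items each shortlist contains. It stops when guessing from some shortlist is safe.

In round $t=1,2,\dots$, set
$$Q:=2^t,\qquad \ell:=\lceil C_0\log(nt/\delta)\rceil,$$
where $C_0$ is a sufficiently large universal constant. There are two subroutines.

**Races.** The procedure $\mathrm{Race}(V,\kappa,Q)$ locates the $\kappa$-th largest score in a list $V$. Repeated items count as separate entries. Start with $I=[0,1]$ and $\alpha=1$, and repeat the following while $\alpha^2>|V|/Q$.

- Probe every entry $\lceil72\ell/\alpha^2\rceil$ times. Let $\hat x$ be the $\kappa$-th largest of these new averages.
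- *Accept* the entries with average above $\hat x+\alpha/6$, and *reject* those below $\hat x-\alpha/6$. Remove both from $V$, and reduce $\kappa$ by the number accepted.
- Set $I=[\hat x-\alpha/4,\hat x+\alpha/4]\cap[0,1]$ and halve $\alpha$.

**Tests.** A test has an offset $z$ and a width $\epsilon$. Let $q$ be the least power of two with $q\ge10^4\ell/\epsilon^2$. A *coin* for an item takes the average $\hat x$ of $q$ probes, and shows heads with probability $(\hat x-z)/\epsilon$ clipped to $[0,1]$. Let $\phi(x)$ be the probability of heads for an item of score $x$; this is a known nondecreasing polynomial. An item *passes* if two independent coins show heads, so the pass function is $\psi=\phi^2$.

To save probes, a coin is inspected after $q'=1,2,4,\dots$ probes. If its average is more than $2\sqrt{\ell/q'}$ above $z+\epsilon$, it reports heads at once. If the average is that far below $z$, it reports tails. We also allow the *null test*, which makes no probes and has $\phi=\psi=1$.

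**Algorithm 1 (Hamming-Shortlist).** If $p([n])\le\delta/2$, return a uniform $k$-set. Otherwise, run the following for $t=1,2,\dots$.

1. **Eliminate.** Run $\mathrm{Race}([n],k,Q)$. Let $U$ be the remaining set, $u=|U|$, and $a$ the number of items still to be selected. If $a>u-a$, replace $a$ by $u-a$, exchange wins and losses, and select the items to be left out instead. Put $s=a-h$. If $F_s(u,a,a)\le\delta/2$, select a uniform $a$-subset of $U$ and stop.

2. **Bound the top scores.** Let $\mathcal R=\{1\}\cup\{\min(a,1+\lfloor1.2^j\rfloor):j\ge0\}$ and $\kappa=10^4\ell$. For each $r\in\mathcal R$, put $r'=1+\lfloor1.1(r-1)\rfloor$ and draw a list $V_r$ of $\lceil1.05\kappa u/r'\rceil$ independent uniform items of $U$. Let $\theta_r$ be the left endpoint of the final interval of $\mathrm{Race}(V_r,\kappa,2\kappa Q)$. Set $\theta=\theta_a$. For $i\le a$, set $\underline x_i=\max(\theta,\theta_{r(i)})$, where $r(i)$ is the least element of $\mathcal R$ that is at least $i$.

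3. **Scan.** Give the items of $U$ independent uniform priorities in $[0,1]$. For every power of two $\epsilon\in[Q^{-1/2},\min(128,e^\ell Q^{-1/2})]$, form the *low*, *middle* and *high* tests of width $\epsilon$, with offsets $\theta-1.5\epsilon$, $\theta-0.9\epsilon$ and $\theta+0.5\epsilon$. Apply each test to the items in increasing order of priority, and again in decreasing order. Cut off each scan after $\ell^3Q$ probes.

4. **Certify.** A *plan* consists of two tests $\psi_0,\psi_1$, possibly null, and rates $\rho_0,\rho_1\in\{0,1/n,\dots,1\}$ with $\rho_0+\rho_1\le1$. Its *shortlist* $Z$ contains the items of priority below $\rho_0$ that pass in the increasing scan of $\psi_0$, and those of priority above $1-\rho_1$ that pass in the decreasing scan of $\psi_1$. The plan is *complete* if the scans have covered these priority ranges. Put
$$f=\rho_0\psi_0+\rho_1\psi_1,\qquad \lambda=\sum_{i\le a}f(\underline x_i),\qquad v=\big\lceil(\lambda-\sqrt{2\lambda\ell})_+\big\rceil.$$
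If some complete plan satisfies
$$F_s(\max(|Z|,a),v,a)\le3\delta/4,\tag{5}$$
pad its shortlist to size $a$ if necessary, select a uniform $a$-subset of it using fresh randomness, and stop.

The output combines the selection within $U$ with the decisions of Step 1.

### 3.2 Guarantees and optimality of the Hamming-Shortlist algorithm

For a hard window $W$, define its *deficit*
$$g:=(s-\mu)_++\sqrt s.$$
Up to logarithmic factors, this is the number of correct choices that must be gained over a blind guess. Let $\langle\cdot\rangle$ denote the average over $(i,j)\in W^+\times W^-$, and set
$$\Gamma(W):=\max\left\{\min\left(\frac{g^2}{a\mu\,\langle H_{ij}^{-1/2}\rangle^2},\ \frac{g}{a\,\langle H_{ij}^{-1}\rangle}\right),\ \frac{gm}{a\,\langle\Delta_{ij}\rangle}\right\},\qquad \Gamma_{h,\delta}:=\max_{W\ \delta\text{-hard}}\Gamma(W).\tag{6}$$
An empty maximum is zero. The first term in the minimum is the cost of learning a little about many items, and the second is the cost of identifying a few items reliably. The last term arises because an item cannot be compared a fractional number of times. Moving either side of a window toward the cutoff can only increase $\Gamma(W)$, so it suffices to consider intervals of ranks.

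**Theorem 1.** *For every instance and every $\delta\in(0,1)$, Hamming-Shortlist is $(h,\delta)$-accurate. Both in expectation and with probability at least $1-\delta$, it makes at most*
$$C\Lambda^{14}\,\Gamma_{h,\delta/2}$$
*comparisons, where $C$ is universal and $\Lambda:=\log\big(n\log(3+\Gamma_{h,\delta/2})/\delta\big)$.*

The next proposition, proved in Appendix A, shows that Theorem 1 contains the guarantee of [HSRW18] up to logarithmic factors. It also shows that $\Lambda$ is only doubly logarithmic in the gaps.

**Proposition 1.** *For every instance, $\Gamma_{h,\delta}\le C\log^2(e/\delta)\,H_{k-h,k+h+1}$.*

The upper bound is matched without changing $h$.

**Theorem 2.** *For every smooth parametric instance and every $\delta\in(0,1/2)$,*
$$\mathrm{OPT}_{h,\delta}(M)\ge\frac{c\,\Gamma_{h,2\delta}}{\log^4(e/\delta)},$$
*where $c>0$ depends only on $\Phi$ and $R$.*

Thus, on every such instance, Hamming-Shortlist uses $\widetilde O(\mathrm{OPT}_{h,\delta/4}(M))$ comparisons. One cannot replace $\delta/4$ by $\delta$ in this statement, for any algorithm. The proof is in Appendix B.

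**Proposition 2.** *Let $n=2k$, $h=k-1$, $\gamma\in(0,1/2]$ and $\delta=(1-\gamma)/\binom{2k}{k}$. Let $M$ be the two-level BTL instance in which top items beat bottom items with probability $(1+\gamma)/2$. Then $\mathrm{OPT}_{h,\delta}(M)\le1$. Every algorithm that is $(h,\delta)$-accurate on all instances makes at least $1/\gamma$ comparisons on $M$ in expectation.*

### 3.3 Examples

**Near ties.** Suppose that the $2h+2$ items around the cutoff have scores $1/2\pm\epsilon$, and the others have scores $1/2\pm\Delta$, with $\epsilon<\Delta$. Then $H_{k-h,k+h+1}\gtrsim h/\epsilon^2$. If $h$ exceeds a large multiple of $L$, then (2) shows that every window with $b\le1.5(h+1)$ is easy. In a hard window, at least a third of the pairs therefore have $\Delta_{ij}\ge\Delta$. Hence $\Gamma_{h,\delta}\lesssim n/\Delta^2$, however small $\epsilon$ is. This is essentially the example for which [HSRW18] gives a tailored strategy.

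**Two levels.** In the example from the introduction, let $h=k/2-r$ with $\sqrt k\le r\le k/4$, and let $\delta<1/2$. Every hard window has $a\asymp\mu\asymp k$ and $g\le2r$. The full window is hard and has $g\ge r$. Since $H_{ij}=n/\Delta^2$,
$$\Gamma_{h,\delta}\asymp\frac{r^2}{k\Delta^2}+\frac r\Delta.$$

For $r=\sqrt k$ and $\Delta=k^{-1/2}$ this is of order $k$, whereas Theorem 2 in the arXiv version of [HSRW18] asserts a lower bound of order $(k-2h)/\Delta^2\asymp k^{3/2}$. That theorem therefore cannot hold as stated. The problem is the linear program at the end of its proof. In the notation used there, $e_m=\log(1/(2\delta))/((2h+1)d_m)$ is feasible and can be cheaper than the claimed optimum. We do not use that theorem.

## 4 Proofs

### 4.1 Proof of Theorem 1

Write $\Gamma=\Gamma_{h,\delta/2}$. In this subsection, hard and easy refer to the level $\delta/2$. If $[n]$ is easy, the theorem is immediate. Otherwise the last term of (6) gives $\Gamma\ge1$.

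Within a round, implicit constants do not depend on $C_0$. We may therefore assume that $\ell$ exceeds any fixed constant and that $e^\ell$ exceeds any fixed power of $nt\ell/\delta$. By (3), hard windows have $\mu\le\ell s$.

Let $x_1\ge\dots\ge x_u$ be the scores in $U$, after the possible exchange in Step 1, and index $U$ accordingly. The exchange preserves all quantities in (6). Let $\nu(x):=|\{j\in U:x_j\ge x\}|$.

For the analysis, draw all probes of all coins in Step 3 in advance, and define every shortlist using the full-length coins. Items then join $Z$ independently, with probabilities $f(x_j)$. Put $\mathrm{Tot}(f):=\sum_{j\le u}f(x_j)$. A round is *good* if the following hold for the steps that it executes.

- **(G1)** Every average in a race is within $\alpha/12$ of its mean.
- **(G2)** Each list $V_r$ has fewer than $\kappa$ entries among the top $r-1$ items, at least $\kappa$ among the top $r'$, and at most $2\kappa j/r$ among the top $j$, for every $j\ge r$.
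- **(G3)** For every coin and $q'=1,2,4,\dots,q$, the average of the first $q'$ probes is within $\sqrt{\ell/q'}$ of its mean.
- **(G4)** For every rate $\rho$ and every $j$, at most $2\rho j+2\ell$ of the top $j$ items have priority below $\rho$. The same holds for priorities above $1-\rho$.
- **(G5)** Every plan has at least $v$ of the top $a$ items in $Z$, and $|Z|\le\mathrm{Tot}(f)+\sqrt{2\ell\,\mathrm{Tot}(f)}+\ell$.

Under (G3), early reports agree with the full-length coins.

**Lemma 1.** *Assume (G1) and (G2). The race in Step 1 makes no mistake, and $(x_1-x_u)^2\le u/Q$. If Step 2 is executed, there are numbers $y_1,\dots,y_a$, all at least $y:=y_a$, such that for every $i\le a$:*

1. *$\underline x_i\le y_i\le x_i$;*
2. *at most $\frac43(i-1)$ items of $U$ have score greater than $y_i$;*
3. *for every $\epsilon>0$,*
$$\min\Big(1,\frac{y_i-\underline x_i}{\epsilon}\Big)^2\le\frac{J(\epsilon)}{iQ},\qquad\text{where}\quad J(\epsilon):=\max_{\alpha\ge\epsilon}\frac{\nu(y-\alpha)}{\alpha^2}.\tag{7}$$

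**Lemma 2.** *The algorithm stops in any good round with $Q\ge\ell^{10}\Gamma$.*

We first deduce the theorem. Conditions (G1)–(G5) comprise $O((nt\ell)^3)$ inequalities. By Hoeffding's inequality and (2), each fails with probability at most $2e^{-\ell}$, given that the preceding steps were good. For (G5), we use that $f$ is nondecreasing and $\underline x_i\le x_i$. Thus round $t$ is bad with conditional probability at most $\delta/(8t^2)$, and these probabilities sum to less than $\delta/4$. In a good round, the final random selection fails with probability at most $3\delta/4$, by (G5) and the stopping rules. This proves accuracy.

A phase of $\mathrm{Race}(V,\kappa,Q)$ costs at most $73\ell\min(Q,|V|/\alpha^2)$ probes, and is run only if $\alpha^2>1/Q$. The whole race therefore costs $O(\ell Q\log(2|V|))$. There are $O(\ell)$ races and $O(\ell)$ scans, so every round, good or bad, costs $O(\ell^4Q)$.

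Let $t_0$ be the first round from which $Q\ge\ell^{10}\Gamma$ always holds. In that round, $\ell=O(\Lambda)$ and $Q=O(\Lambda^{10}\Gamma)$. By Lemma 2, round $t_0+j$ is reached with probability at most $(\delta/8)^j$. Summing the costs gives both bounds of the theorem. ∎

#### 4.1.1 Proof of Lemma 1

Let $\bar x$ be the target order statistic of a race. Under (G1), $|\hat x-\bar x|\le\alpha/12$ in each phase. By induction, accepted entries have scores above $\bar x$, and rejected entries have scores below it. The remaining scores, including $\bar x$, lie in $I$, which has length at most $\alpha$. At termination $\alpha^2\le|V|/Q$. This proves the claims about Step 1.

Let $\bar x_r$ be the target and $\alpha_r$ the final value of $\alpha$ in the race on $V_r$. By (G2), $x_{r'}\le\bar x_r\le x_r$. We also have $\theta_r\le\bar x_r\le\theta_r+\alpha_r$. All remaining entries have score at least $\theta_r$, and $\nu(\theta_r)\ge r$. So (G2) gives $2\kappa Q\alpha_r^2\le2\kappa\nu(\theta_r)/r$, and hence
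$$rQ\alpha_r^2\le\nu(\bar x_r-\alpha_r).$$

Set $y_i=\max(\bar x_a,\bar x_{r(i)})$. Part 1 is immediate. Since $r(i)-1\le1.2(i-1)$, at most $r(i)'-1\le1.32(i-1)$ scores exceed $y_i$, which is part 2.

For part 3, choose $r\in\{a,r(i)\}$ with $y_i=\bar x_r$. Then $y_i-\underline x_i\le\alpha_r$, and
$$iQ\alpha_r^2\le\nu(y-\alpha_r)\le J(\epsilon)\max(\alpha_r,\epsilon)^2.$$
This implies (7). ∎

#### 4.1.2 Proof of Lemma 2

Assume that the algorithm does not stop in Step 1, so that $U$ is hard. Put $T:=Q/\ell^5\ge\ell^5\Gamma$. For $2a\le m\le u$, let $W_m$ be the window formed by the top $m$ items of $U$. All these windows have the same $a$ and $s$. By (6), every hard window satisfies
$$g\le\sqrt{a\mu\Gamma}\,\langle H_{ij}^{-1/2}\rangle+a\Gamma\langle H_{ij}^{-1}\rangle,\qquad g\le\frac{a\Gamma}{m}\langle\Delta_{ij}\rangle.\tag{8}$$

For pairs in $U$, Lemma 1 gives $H_{ij}\ge Q$. Applying (8) to $U$ yields $1\le g\le2a/\ell^5$. Therefore $a\ge\ell^5/2$ and $s\le a/2+2a/\ell^5$. It follows that
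$$s^+:=(\sqrt s+3\sqrt\ell)^2\le\min(0.6a,\,16\ell s),\qquad a^-:=a-2\sqrt{a\ell}\ge0.9a.$$
Taking $\alpha=x_1-x_u$ in the definition of $J$ also gives
$$J(\epsilon)\ge Q\qquad\text{whenever }\epsilon\le x_1-x_u.\tag{9}$$

**Properties of the tests.** Let $\beta=e^{-2\ell}$, and let $c(x)$ be $(x-z)/\epsilon$ clipped to $[0,1]$. For $B\sim\mathrm{Bin}(q-1,x)$,
$$\phi'(x)=q\,\mathbb E\big[c((B+1)/q)-c(B/q)\big].$$
Hence $0\le\phi'\le1/\epsilon$. The average of $q$ probes deviates by more than $\epsilon/100$ in a given direction with probability at most $\beta$, and $1/q\le\epsilon/100$. Thus $\phi'\ge1/(2\epsilon)$ for scores in $[z+0.02\epsilon,z+0.98\epsilon]$. The standard deviation of the average is at most $\epsilon/200$, so $|\phi-c|\le1/200$.

Call a width *anchored* if $y-\theta\le\epsilon/100$. By (7) with $i=a$, this holds whenever $J(\epsilon)\le10^{-4}aQ$. For an anchored width, the preceding estimates give the following.

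- The low test has $\psi(x)\ge1-2\beta$ for $x\ge\theta$, and $\psi(x)\le\beta$ for $x<y-2\epsilon$.
- The middle test has $\psi(y)\ge3/4$, and $\psi(x)\le\beta$ for $x<y-2\epsilon$. Moreover, $|\psi(x)-\psi(y)|\ge\frac1{25}\min(1,|x-y|/\epsilon)$.
- The high test has $\psi(x)\le\beta$ for $x\le y$, and $\psi(x)\ge1-2\beta$ for $x\ge y+2\epsilon$.

A rate $\rho$ is *affordable* for a test if the test is null, or if its width is anchored and $\rho J(\epsilon)\le Q$. Plans with affordable rates are complete. Indeed, by (G3), a coin for an item of score $x$ uses $O(\ell/\max(\epsilon,y-x)^2)$ probes. By (G4), covering rate $\rho$ then costs at most a constant times
$$\ell\sum_{j\ge0}\frac{\rho\,\nu(y-2^j\epsilon)+\ell}{4^j\epsilon^2}\ \lesssim\ \ell\rho J(\epsilon)\sum_{j\ge0}\min(1,n4^{-j})+\ell^2Q\ \lesssim\ \ell^2Q.$$
Here we used $\epsilon^{-2}\le\min(J(\epsilon),Q)$.

**A stopping criterion.** Put $\mathrm{Top}(f):=\sum_{i\le a}f(y_i)$. We claim that the algorithm stops if there are real, affordable rates with $\rho_0+\rho_1\le1$ and
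$$\mathrm{Top}(f)\ge s^+,\qquad \mathrm{Tot}(f)\le a^-.\tag{10}$$
Round the rates down to multiples of $1/n$. This reduces $\mathrm{Top}(f)$ by at most $1$. Consider the vectors $(\sqrt{\rho_j}\,\phi_j(y_i))$ and $(\sqrt{\rho_j}\,\phi_j(\underline x_i))$, indexed by $j\in\{0,1\}$ and $i\le a$. Their squared norms are $\mathrm{Top}(f)$ and $\lambda$. By (7), their squared distance is at most $2\sum_{i\le a}1/i\le\ell$. Hence
$$\sqrt\lambda\ge\sqrt{s^+}-1-\sqrt\ell\ge\sqrt s+\sqrt{2\ell},$$
and so $v\ge s$. By (G5), $|Z|\le a$. The left side of (5) is then zero.

**The gain over guessing.** Define
$$G_m(f):=\mathrm{Top}(f)-\frac am\mathrm{Tot}(f),\qquad \mathrm{Ex}(\psi):=\sum_{j\le u}(\psi(x_j)-\psi(y))_+.$$
For a level $x>y$, let $i$ be the first index with $y_i<x$. Part 2 of Lemma 1 gives $\nu(x)\le\frac43(i-1)$. So at least $\frac34\nu(x)$ of the numbers $y_1,\dots,y_a$ are at least $x$. Integrating against $d\psi(x)$ yields
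$$\mathrm{Top}(\psi)\ge a\psi(y)+\tfrac34\mathrm{Ex}(\psi).\tag{11}$$
Since $a/m\le1/2$, it follows that
$$G_m(\psi)\ge\tfrac14\mathrm{Ex}(\psi)+\frac am\sum_{j\le m}(\psi(y)-\psi(x_j))_+-\sum_{j>m}\psi(x_j).\tag{12}$$

Write $d_i=x_i-y$ for $i\le a$, and $e_j=(y-x_j)_+$. Let $\bar e$ be the average of $e_j$ over $a<j\le m$. For a middle test of anchored width $\epsilon$ with $m=\nu(y-2\epsilon)\ge2a$, inequality (12) gives
$$G_m(\psi)\ge\frac D{100}-n\beta,\qquad D:=\sum_{i\le a}\frac{\min(d_i,\epsilon)+\bar e}{\epsilon}.\tag{13}$$

Suppose now that $W_m$ is hard and that some nonnegative rates satisfy
$$\mathrm{Tot}(f)=a^-,\qquad G_m(f)\ge17\ell g,\qquad \psi_0(y)\ge3/4,\qquad \rho_1\le0.2.\tag{14}$$
Using $\mu\le\min(a,\ell s)$, we obtain
$$\mathrm{Top}(f)\ge\mu-2\ell\sqrt s+17\ell g\ge s+15\ell\sqrt s\ge s^+.$$
Scale both rates down until $\mathrm{Top}(f)=s^+$. Then (10) holds and
$$\rho_0\le\frac{4s^+}{3a}\le\min(0.8,\,22\ell s/a).\tag{15}$$
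So the algorithm stops, provided that the scaled rates are affordable. We now distinguish four cases.

**Case 1: $T<a$.** The width $128$ is available, since $Q<\ell^5n$, and it is anchored, since $y-\theta\le1$. Let $\psi_1$ be the middle test of this width, and let $\rho_1=T/(10u)$. This rate is affordable because $J(128)\le u$, and $\mathrm{Tot}(\rho_1\psi_1)\le a/10$. Let $\psi_0$ be the null test, and choose $\rho_0$ so that $\mathrm{Tot}(f)=a^-$.

Take $m=u$. Then $G_u(\psi_0)=0$ and $D\ge a\langle\Delta_{ij}\rangle/128$. By (13) and the second inequality in (8),
$$G_u(f)+1\gtrsim\frac{Ta}u\langle\Delta_{ij}\rangle\ge\ell^5g.$$
Thus (14) holds, and the algorithm stops.

**Notation for the remaining cases.** From now on $T\ge a$. Let $\epsilon$ be the power of two in $[\sqrt{a/T},2\sqrt{a/T})$, which is an available width. Call an item $i\le a$ *far* if $d_i>\epsilon$, and set
$$J_0:=J(\epsilon),\qquad J_i:=J(\max(\epsilon,d_i)),\qquad Y:=\sum_{i\text{ far}}T/J_i.$$
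We prove in Section 4.1.3 that
$$s\lesssim aT/J_0+Y.\tag{16}$$

Suppose that $Y\ge1/\ell$. Since $\sum_{i\le a}1/i\le\ell$, some far item $r$ satisfies $rT/J_r\ge Y/\ell$. Let $\psi_*$ be the high test whose width $\epsilon'$ is the power of two in $(d_r/4,d_r/2]$. This width is available, because $\epsilon/4<\epsilon'\le x_1-x_u$. The definition of $J$ gives $J(\epsilon')\le16J_r\le16\ell^2aT$, so it is also anchored. By (9) and the properties of the high test,
$$J_r\ge Q,\qquad r/2\le\mathrm{Ex}(\psi_*)\le4a/3,\qquad \mathrm{Tot}(\psi_*)\le\mathrm{Ex}(\psi_*)+n\beta.\tag{17}$$

**Case 2: $Y\ge s/\ell$.** Use $\psi_*$ alone, at rate $\rho=s^+/\mathrm{Top}(\psi_*)$. By (11) and (17),
$$\rho\lesssim\ell s/r\le\ell^3T/J_r.$$
So $\rho$ is affordable and at most $1$. Also $\mathrm{Tot}(\rho\psi_*)\le\frac43s^++1\le a^-$. Thus (10) holds.

In the last two cases $Y<s/\ell$, so (16) gives
$$J_0\lesssim aT/s.\tag{18}$$
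In particular, $\epsilon$ is anchored. Put $m_0:=\max(2a,\nu(y-2\epsilon))$.

**Case 3: $W_{m_0}$ is easy.** Let $m\ge m_0$ be maximal such that $W_m$ is easy. Then $m<u$ and $W_{m+1}$ is hard. By (3) and (4), $\mu=a^2/m$ lies in $[1/2,2\ell s]$. Since $m_0<u$, we have $x_u<y-2\epsilon$, and (9) gives $J_0\ge Q$.

Use the low test of width $\epsilon$ alone, at a rate $\rho\in[\ell^3a/m,2\ell^3a/m]$ that is a multiple of $1/n$. By (18), $\rho J_0\lesssim\ell^4T$. So $\rho$ is affordable and at most $1/10$. We have $\rho a-1\le\lambda\le\rho a$ and $\mathrm{Tot}(f)\le\rho m+1$. Hence
$$v\ge v_0:=\lceil\rho a-2\sqrt{\rho a\ell}\,\rceil,\qquad \max(|Z|,a)\le m':=\lfloor\rho m+2\sqrt{\rho m\ell}\,\rfloor.$$
The next lemma, proved in Section 4.1.4, says that guessing from this shortlist is nearly as safe as guessing from $W_m$.

**Lemma 3.** *If $a^2/m\ge1/2$ and $\ell^3a/m\le\rho\le1/10$, then $F_s(m',v_0,a)\le\frac54F_s(m,a,a)+e^{-\ell}$.*

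Since $W_m$ is easy, the right side is at most $3\delta/4$. Thus (5) holds.

**Case 4: $W_{m_0}$ is hard.** If $\nu(y-2\epsilon)<2a$, then (9) and (18) give $s\lesssim a/\ell^5$, whereas hardness of $W_{2a}$ gives $a/2\le\ell s$. This is impossible, so $m:=m_0=\nu(y-2\epsilon)$.

The first inequality in (8) bounds $g$ by the sum over $i\le a$ of the average over $a<j\le m$ of
$$\sqrt{\frac am\cdot\frac\Gamma{H_{ij}}}+\frac\Gamma{H_{ij}}.$$
Put $\gamma=\sqrt{\Gamma/T}\le\ell^{-5/2}$. If $i$ is not far, Jensen's inequality gives
$$H_{ij}\ge\sum_{a<l\le m}(d_i+e_j+e_l)^{-2}\ge\frac m2(d_i+e_j+\bar e)^{-2}.$$
Since $d_i+e_j+\bar e\le5\epsilon$ and $T\le4a/\epsilon^2$, item $i$ contributes $O\big(\gamma\frac am(d_i+\bar e)/\epsilon\big)$.

If $i$ is far, apply (20) below with the value of $\alpha$ that attains $J_i$. It gives $H_{ij}\ge J_i/18$, so item $i$ contributes $O(\gamma(a/m+T/J_i))$. Summing over $i$,
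$$\frac amD+Y\gtrsim\ell^{5/2}g.\tag{19}$$

If $Y\ge1$, take $\psi_1=\psi_*$ at the affordable rate $\rho_1=T/J_r\le\ell^{-5}$. Otherwise take the null test with $\rho_1=0$. In both situations, (12) and (17) give
$$\mathrm{Tot}(\rho_1\psi_1)\le a/10,\qquad G_m(\rho_1\psi_1)\ge(Y-1)/(10\ell).$$
Let $\psi_0$ be the middle test of width $\epsilon$, and choose $\rho_0$ so that $\mathrm{Tot}(f)=a^-$. Since $3a/4\le\mathrm{Tot}(\psi_0)\le m+1$, we have $a/(2m)\le\rho_0\le4/3$. By (13) and (19),
$$G_m(f)\ge\frac{aD}{200m}+\frac Y{10\ell}-1\gtrsim\ell^{3/2}g.$$
Thus (14) holds. After scaling, $\rho_0$ is affordable by (15) and (18). This completes the proof of Lemma 2. ∎

#### 4.1.3 Proof of inequality (16)

Let $i\le a<j$, and suppose that $\alpha\ge d_i$, $x_j\ge y-2\alpha$ and $\nu(y-2\alpha)\ge2a$. There are at least $\nu(y-\alpha)/2$ indices $l$ with $a<l\le\nu(y-2\alpha)$, and each has $\Delta_{ijl}\le3\alpha$. Hence
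$$H_{ij}\ge\frac{\nu(y-\alpha)}{18\alpha^2}.\tag{20}$$

Let $\alpha_0\ge\epsilon$ attain $J_0$, and put $m=\nu(y-\alpha_0)$. If $m<2a$, then $J_0\le2T$, and (16) follows from $s\le a$.

Otherwise, consider $W_m$, which has $\mu=a^2/(J_0\alpha_0^2)\le aT/J_0$. If it is easy, (16) follows from (4). Suppose that it is hard. Each $J_i$ is attained at some $\alpha\ge\max(\alpha_0,d_i)$, so (20) gives $H_{ij}\ge J_i/18$ throughout the window. Therefore
$$K:=a\Gamma\langle H_{ij}^{-1}\rangle\le18(aT/J_0+Y).$$
By (8) and Jensen's inequality, $s\le\mu+\sqrt{\mu K}+K$. This proves (16). ∎

#### 4.1.4 Proof of Lemma 3

Let $\mu=a^2/m$ and $v_1=\lfloor\rho a+3\sqrt{\rho a\ell}\rfloor$. We have $\rho a\ge\ell^3\mu\ge\ell^3/2$, $v_1\le a$ and $\ell^3a\le m'\le m$.

Generate $\mathrm{Hyp}(m,a,a)$ by first drawing $m'$ objects and then drawing $a$ of those. The number of marked objects in the first draw has mean at most $\rho a+2\sqrt{\rho a\ell}$, and variance at most its mean. By Chebyshev's inequality, it is at most $v_1$ with probability at least $0.9$. Thus
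$$F_s(m,a,a)\ge0.9\,F_s(m',v_1,a).$$

Let $\pi_v$ be the law of $\mathrm{Hyp}(m',v,a)$. For $v_0\le v\le v_1$, its mean is $va/m'=\mu+O(\sqrt\mu/\ell)$. By (2), $\pi_{v_0}$ gives mass at most $e^{-\ell}$ to the values below $\mu-2\sqrt{\mu\ell}$. For every other $x$ in its support and $v_0\le v<v_1$,
$$\frac{\pi_v(x)}{\pi_{v+1}(x)}=1+\frac{(v+1)a-x(m'+1)}{(v+1)(m'-v-a+x)}\le1+O\Big(\frac{\sqrt{\mu\ell}}{\rho a}\Big).$$
There are at most $5\sqrt{\rho a\ell}$ such factors. Their product is at most $\exp(O(\ell^{-1/2}))\le1.1$. Hence $F_s(m',v_0,a)\le1.1\,F_s(m',v_1,a)+e^{-\ell}$, and the lemma follows. ∎

### 4.2 Proof of Theorem 2

In this subsection, constants may depend on $\Phi$ and $R$. Take an algorithm that is $(h,\delta)$-accurate on all relabelings of $M$, and precede it by a uniform relabeling. Its law then commutes with permutations of the items. Let $N$ be its expected number of comparisons, which we may assume to be finite.

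Fix a window $W$ with $p:=p(W)>2\delta$. By symmetry between top and bottom, assume $|W^+|=a$ and $|W^-|=b$. Put $\gamma:=\sqrt{N/\Gamma(W)}$. We must show that $\gamma\gtrsim L^{-2}$, and may assume $\gamma\le1$.

Turn $\widehat S\cap W$ into an $a$-subset $S\subseteq W$ by adding or deleting uniformly random items. Let $X=|S\cap W^+|$. A correct output contains at most $h$ items of $W^-$ and misses at most $h$ items of $W^+$. Deletions preserve the first property, and additions preserve the second. Hence
$$\mathbb P[X<s]\le\delta.\tag{21}$$

Let $\pi$ be the law of $\mathrm{Hyp}(m,a,a)$. The main step shows that, when $\gamma$ is small, the law of $X$ cannot rise quickly relative to $\pi$.

**Lemma 4.** *There are numbers $\eta_s,\dots,\eta_a\ge0$ with $\sum_x\eta_x\lesssim\gamma Lg/s$ such that, whenever $0\le x<x'\le a$ and $x'\ge s$,*
$$\frac{\mathbb P[X=x]}{\pi(x)}\ge\frac{\mathbb P[X=x']-(x'-x)\eta_{x'}}{\pi(x')}.$$

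**Lemma 5.** *There are an integer $1\le d\lesssim Ls/g$ and a value $x_0\in\{s,s+2d\}$ with $x_0\ge d$, such that $\pi(x)\le\pi(x-d)/10$ for all $x\ge x_0$. If $x_0>s$, then also $\pi([s-d,s))\ge0.9p$.*

For $s\le x\le a$, set $P_x:=\mathbb P[X=x]-3d\eta_x$. Applying Lemma 4 to $x'$ and $x'-d$ gives
$$\sum_{x'\ge x_0}P_{x'}\le1/10.$$
For $s\le x'<x_0$ and nonnegative $x\in[s-d,s)$, it gives $P_{x'}\pi(x)\le\mathbb P[X=x]\pi(x')$. Summing over both variables and using (21),
$$\sum_{s\le x'<x_0}P_{x'}\le\frac{\delta(1-p)}{0.9p}.$$
Since $\mathbb P[X\ge s]\ge1-\delta$ and $p>2\delta$, we conclude that
$$3d\sum_x\eta_x\ge0.9-\frac\delta{0.9p}>\frac13.$$
The left side is $O(\gamma L^2)$. Thus $N\gtrsim\Gamma(W)/L^4$, and maximizing over $W$ proves the theorem. ∎

#### 4.2.1 Proof of Lemma 4

**The cost of a swap.** A transcript $\omega$ records the comparisons, their outcomes and the set $S$. As a function of $w$, its probability is proportional to the product of $\Phi(w_{\rm winner}-w_{\rm loser})$ over its comparisons. Let $N_i$ count the comparisons involving $i$, and let $\Sigma_i$ be the derivative of the log-likelihood in $w_i$ at the true weights. Then $\Sigma_i$ is the final value of a martingale with bounded increments, which moves only when $i$ is compared.

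For $i\in W^+$ and $j\in W^-$, define
$$\zeta_{ij}:=\min\Big\{1,\ C_1\sum_{l\in\{i,j\}}\big(|\Sigma_l|\Delta_{ij}+N_l\Delta_{ij}^2\big)\Big\}.$$
Let $\sigma$ be a product of disjoint transpositions $(i\,j)$ of this kind. By symmetry, $\mathbb P_w[\sigma\omega]=\mathbb P_{w\circ\sigma}[\omega]$. By Taylor's theorem, moving from $w$ to $w'=w\circ\sigma$ lowers the log-likelihood by at most
$$\sum_l\big(|\Sigma_l|\,|w'_l-w_l|+CN_l(w'_l-w_l)^2\big).$$
For nonnegative numbers $c_r$ we have $e^{-\sum c_r}\ge1-\sum\min(1,c_r)$. So, for $C_1$ large enough,
$$\mathbb P[\sigma\omega]\ge\mathbb P[\omega]\Big(1-\sum_{(i\,j)\in\sigma}\zeta_{ij}(\omega)\Big).\tag{22}$$

**Moments of the cost.** Fix items $i$ and $l$, and let $\mathbb P'$ be the law of the comparisons when $w_l$ is replaced by $w_i$. Under $\mathbb P'$, the possibly infinite counts $N_i$ and $N_l$ have the same law. The chain rule for relative entropy gives $\mathrm{KL}(\mathbb P,\mathbb P')\lesssim\Delta_{il}^2\,\mathbb EN_l$.

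Every $[0,1]$-valued variable $A$ satisfies $|\sqrt{\mathbb EA}-\sqrt{\mathbb E'A}|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb P')}$, by the triangle inequality in $L^2$ and the bound of Hellinger distance by relative entropy. Applying this twice, we get for every $c>0$
$$\mathbb E\min(1,cN_i)\lesssim(c+\Delta_{il}^2)\,\mathbb EN_l.\tag{23}$$

Next, stop the martingale $\Sigma_i$ after $n_0=\lceil\Delta^{-2}\rceil$ comparisons of $i$, where $0<\Delta\le1$. This gives
$$\mathbb E\min(1,\Sigma_i^2\Delta^2)\lesssim\Delta^2\,\mathbb E\min(N_i,n_0)+\mathbb P[N_i>n_0]\lesssim\mathbb E\min(1,N_i\Delta^2).$$
With (23), applied to both $i$ and $j$, we obtain $\mathbb E\zeta_{ij}^2\lesssim\Delta_{ijl}^2\,\mathbb EN_l$ for every $l$. Divide by $\Delta_{ijl}^2$ and sum over $l$. Since $\sum_l\mathbb EN_l=2N$,
$$\mathbb E\zeta_{ij}^2\lesssim N/H_{ij}.\tag{24}$$

We also have $|\Sigma_i|\lesssim N_i$. So (23) with $c=\Delta_{ij}$ gives $\mathbb E\zeta_{ij}\lesssim\Delta_{ijl}\,\mathbb EN_l$. Dividing by $\Delta_{ijl}$, summing over $l\in W^-$ and using the Cauchy–Schwarz inequality gives $\mathbb E\zeta_{ij}\lesssim Nb^{-2}\sum_{l\in W^-}\Delta_{ijl}$. Since $\Delta_{ijl}\le\Delta_{ij}+\Delta_{il}$,
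$$\langle\mathbb E\zeta_{ij}\rangle\lesssim N\langle\Delta_{ij}\rangle/b.\tag{25}$$

**Swaps that create a mistake.** Let
$$\Xi:=\sum_{i\in W^+\cap S}\ \sum_{j\in W^-\setminus S}\zeta_{ij},\qquad q_i:=\mathbb P[i\in S],\qquad z_i:=\frac1b\sum_{j\in W^-}\|\zeta_{ij}\|_2.$$
Applying (22) to one transposition gives
$$q_i-q_j\le\mathbb E[\mathbf 1\{i\in S\}\zeta_{ij}]\le\sqrt{q_i}\,\|\zeta_{ij}\|_2.$$
Hence $\sqrt{q_i}\le\sqrt{q_j}+\|\zeta_{ij}\|_2$. Averaging over $j\in W^-$ and using $\sum_jq_j\le a$ yields $\sqrt{q_i}\le\sqrt{a/b}+z_i$. By (24),
$$\frac{\mathbb E\Xi}b\le\sum_{i\in W^+}\big(\sqrt{a/b}\,z_i+z_i^2\big)\lesssim\sqrt{a\mu N}\,\langle H_{ij}^{-1/2}\rangle+aN\langle H_{ij}^{-1}\rangle.$$
By (25), we also have $\mathbb E\Xi/b\lesssim aN\langle\Delta_{ij}\rangle/m$. Use the first bound if $\Gamma(W)$ equals the minimum in (6), and the second otherwise. In both cases $\mathbb E\Xi\lesssim\gamma bg$.

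On the event $X\ge s$, the sum $\Xi$ has $X(b-a+X)\ge s(b-h)$ terms. Let $\bar\zeta$ be their average, and put $\eta_x:=\mathbb E[\bar\zeta\,\mathbf 1\{X=x\}]$. By (3),
$$\sum_{x\ge s}\eta_x\le\frac{\mathbb E\Xi}{s(b-h)}\lesssim\frac{\gamma Lg}s.$$

**Counting swaps.** Put $r=x'-x$. A transcript $\omega$ with $X=x'$ admits
$$n_\downarrow=r!\binom{x'}r\binom{b-a+x'}r$$
matchings $\sigma$ of size $r$ between $W^+\cap S$ and $W^-\setminus S$. Each produces a transcript $\sigma\omega$ with $X=x$. Conversely, each transcript with $X=x$ arises from exactly $n_\uparrow=r!\binom{a-x}r^2$ pairs $(\omega,\sigma)$.

All edges occur equally often among the matchings. Summing (22) therefore gives
$$n_\uparrow\,\mathbb P[X=x]\ge n_\downarrow\big(\mathbb P[X=x']-r\eta_{x'}\big).$$
The same count for a uniform $a$-subset gives $n_\uparrow\pi(x)=n_\downarrow\pi(x')$. Dividing proves the lemma. ∎

#### 4.2.2 Proof of Lemma 5

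We have $a-\mu=ab/m$ and $b-a+\mu=b^2/m$. So, for $\mu+1\le x\le a$,
$$\frac{\pi(x)}{\pi(x-1)}=\frac{(a-x+1)^2}{x(b-a+x)}\le\frac\mu x.\tag{26}$$
For $x>a$ we have $\pi(x)=0$, and there is nothing to prove.

**Case 1: $s-\mu\ge4\sqrt s$.** Take $x_0=s$ and $d=\lceil6s/(s-\mu)\rceil$. Then $d\le(s-\mu)/2$ and $d\lesssim s/g$. For $x\ge s$, each of the $d$ ratios between $\pi(x-d)$ and $\pi(x)$ is at most $1-(s-\mu)/(2s)$, by (26). Their product is at most $e^{-3}<1/10$.

**Case 2: $s-\mu<4\sqrt s$.** Take $d=\lceil20L\sqrt s\rceil$ and $x_0=s+2d$. Since $g\le5\sqrt s$, we have $d\lesssim Ls/g$. By (3), $|s-\mu|\le d/2$ and $d^2\ge100L\mu$. For $x\ge x_0$, inequality (26) gives
$$\frac{\pi(x)}{\pi(x-d)}\le\Big(1+\frac d{2\mu}\Big)^{-d}\le\frac1{1+d^2/(2\mu)}<\frac1{10}.$$
Finally, (2) gives $\pi([0,s-d))\le e^{-d^2/(8\mu)}\le\delta/10\le p/10$. ∎

## 5 Discussion

We have determined the instance-wise complexity of approximate top-$k$ ranking up to logarithmic factors, without rescaling the tolerance. Three questions remain.

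First, our logarithmic factors are large and have not been optimized. Running Hamming-LUCB in parallel, with the error probability split between the two algorithms, retains its smaller factors where they matter. Second, our bounds lose powers of $\log(1/\delta)$, so they do not describe the transition to the asymptotic regime of [DK19]. Third, the upper bound holds for every matrix, but the lower bound uses smoothness. For a general matrix, well-chosen opponents may reveal more than random ones, and we do not claim that the scores alone determine the complexity.

## Appendix A: Proof of Proposition 1

Write $H^*=H_{k-h,k+h+1}$. Take a hard window, with $|W^+|=a$ by symmetry. At least $s$ items $i\in W^+$ have $i\le k-h$, and at least $b-h$ items $j\in W^-$ have $j\ge k+h+1$. Every such pair has $H_{ij}\le H^*$. For each such $i$, the sum of $\Delta_{ij}^{-1}$ over these $j$ is also at most $H^*$, because gaps are at most $1$. With the Cauchy–Schwarz inequality for the second bound, we obtain
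$$\langle H_{ij}^{-1}\rangle\ge\frac{s(b-h)}{abH^*},\qquad \langle\Delta_{ij}\rangle\ge\frac{s(b-h)^2}{abH^*}.$$
Substitute these bounds into (6), and use $g\le2s$, $m\le2b$ and $b\le24L(b-h)$. ∎

## Appendix B: Proof of Proposition 2

The only incorrect answer is the set of bottom items. Compare a uniform pair, include the winner, exclude the loser, and fill the other places uniformly. If the comparison were a fair coin, the output would be uniform. An error requires a bottom item to beat a top item, which is $1-\gamma$ times as likely as under a fair coin. The error probability is therefore exactly $\delta$, and $\mathrm{OPT}_{h,\delta}(M)\le1$.

Now take an algorithm that is accurate on all instances, and let $\mathbb P_0$ be its law when every comparison is a fair coin. Any $k$-set can be made the bottom set by an arbitrarily small perturbation. By Fatou's lemma over finite transcripts, each set is returned with $\mathbb P_0$-probability at most $\delta$. Thus $\mathbb P_0[\text{stop}]\le1-\gamma$.

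If the expected number $N$ of comparisons on $M$ is finite, the algorithm stops almost surely on $M$. Each comparison contributes at most $\gamma^2$ to $\mathrm{KL}(\mathbb P_M,\mathbb P_0)$. The chain rule and the data-processing inequality give
$$N\gamma^2\ge\log\frac1{1-\gamma}\ge\gamma.\qquad\blacksquare$$
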